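# Estimating Covariate Effects on Functional Connectivity under Participant-Specific Noise: A Five-Region Threshold for Generic Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voxel-level models of resting-state fMRI aim to separate the functional connectivity (FC) between brain regions from the noise within them. Existing inference relies on noise parameters shared among participants or on a scan length that tends to infinity. We fix the scan length and let signal amplitudes, temporal dependence and noise distributions vary freely across participants and with covariates. We assume that a participant's regional signals share one linear temporal filter, and that noise is conditionally centered and independent across regions. When each region either has two voxels with conditionally independent noise or has unrestricted noise, we determine exactly which connectivity matrices can be told apart. For almost every matrix, the correlation between two regions is identified if and only if both have such voxels and the data include at least five regions and three time points. With two regions only its sign is identified, for any finite numbers of voxels and time points. With five such regions and a nonzero pentad, a quintic polynomial in the correlations, we construct a root-$N$, asymptotically normal estimator of covariate effects. The estimator extends to separable Matérn noise of known half-integer smoothness in regions with enough collinear voxels. In the five-region version of the model of Zhao, Reich and Hector, with every nuisance parameter participant-specific, four time points suffice.

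*Keywords:* Incidental parameters; Pentad; Resting-state fMRI; Semiparametric identification; Spatiotemporal dependence.

## 1 Introduction

Studies of functional connectivity (FC) ask whether a covariate, such as an autism diagnosis, changes the correlation between the signals of two regions of interest (ROIs). The observed correlation also depends on the strength of each signal and on the noise in each ROI. A group difference in observed correlation therefore need not be a difference in connectivity (Friston, 2011; Duff et al., 2018). Voxel-level data offer a way to separate these explanations, because the voxels of an ROI measure one regional signal repeatedly.

Several methods use this idea. Achard et al. (2020) correct for attenuation using voxels whose noise is uncorrelated. Liu et al. (2022) fit a mixed model with Matérn noise to each participant. Both justify their estimators by letting the scan length $T$ grow. Zhao, Reich and Hector (2025) regress the latent correlation on covariates across $N$ participants, with noise parameters shared by all participants or by those at one site. When these parameters vary between participants in their simulations, the coverage of their 95% interval for the covariate effect falls to little more than one half. They also list the pairwise analysis, the separable covariance and the neglect of first-step uncertainty as limitations.

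Giving each participant their own parameters creates an incidental parameter problem (Neyman and Scott, 1948). The strongest general corrections need a likelihood and a growing $T$. The growth is polynomial in $N$ for higher-order orthogonalization (Bonhomme, Jochmans and Weidner, 2026) and slightly faster than logarithmic for operator inversion (Beyhum et al., 2026). Functional differencing (Bonhomme, 2012) works at fixed $T$, but only when informative nuisance-free moments exist. To our knowledge, it has not been determined whether latent FC is identified at all when scans are finite and every participant has their own noise distribution and temporal dependence.

We answer this question in a model with two structural assumptions. Noise is conditionally centered and independent across ROIs, and a participant's regional signals share one linear temporal filter. We call an ROI *split* if it contains two voxels with conditionally independent noise, or satisfies a more general condition that covers the spatial models above. We prove three results.

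1. **Exact identification theory.** For the basic kind of split, two connectivity matrices can generate the same data if and only if specified groups of their minors are positively proportional (Theorem 3). This holds for all numbers of ROIs, voxels and time points.
2. **A sharp threshold.** In the same setting, and for almost every connectivity matrix, a correlation is identified exactly when its two ROIs are split, at least five ROIs are observed, and $T\ge3$ (Corollary 1). It then has a closed form (Theorem 2). No pairwise method is consistent throughout the model, even if the signals are Gaussian (Proposition 1).
3. **Inference at fixed scan length.** With five split ROIs, a nonzero pentad and the link function of Zhao et al., we obtain a root-$N$, asymptotically normal estimator of covariate effects (Theorem 4). Its first step does not affect its limiting variance.

Our summary statistics are determinants, and their ingredients are classical. Tetrads originate in Spearman's factor analysis, and the pentad is due to Kelley (1935). Drton, Sturmfels and Sullivant (2007) give a modern account, and Drton, Massam and Olkin (2008) treat expectations of sample minors. That literature tests whether these polynomials vanish. We use ratios of nonvanishing minors, averaged over heterogeneous participants, and prove that they exhaust what is identified. The proof uses a separating hyperplane, as in Botosaru, Loh and Muris (2024), and rare large perturbations in the spirit of Bahadur and Savage (1956).

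Section 2 gives the model, the identification theory and the estimator. Section 3 applies the results to published spatial models, and Section 4 discusses their limits. The proofs are in the Supporting Information.

## 2 Method

### 2.1 Voxel-Level Spatiotemporal Model

Participants $i=1,\dots,N$ are independent and identically distributed, and we omit $i$ when discussing one of them. There are $K\ge2$ ROIs, the $k$th with $n_k$ voxels, and $X\in\mathbb R^p$ is the covariate vector. The time series $Z_k(s)\in\mathbb R^T$ at voxel $s$ of ROI $k$ is

$$Z_k(s)=S_k+\varepsilon_k(s),\qquad S=(S_1,\dots,S_K)=L\,\Xi\,\Lambda .\tag{1}$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ contains positive amplitudes, $\Xi$ is an $m\times K$ matrix of innovations, and $L$ is a $T\times m$ temporal filter. The rank of $L$ is at least $\min(T,K+q)$, where $q\ge0$ is the known integer in Condition C3.

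Let $\mathcal H$ denote the participant's traits. These include $X$, $\Lambda$, $m$, $L$ and anything else that determines the distributions of the innovations and noise. We do not model the distribution of $\mathcal H$. We assume the following.

**C1.** Given $\mathcal H$, the rows of $\Xi$ are independent, with mean zero and covariance $R(X)=\{\rho_{kl}(X)\}$, a positive definite correlation matrix.

**C2.** Given $(\mathcal H,\Xi)$, the arrays $\varepsilon_1,\dots,\varepsilon_K$ are independent and have mean zero.

**C3.** Each ROI $k$ in a known set $\mathcal K$ is *split with order $q$*. This means that it has two known disjoint lists of $q+1$ voxels whose $T\times(q+1)$ data matrices satisfy

$$Z_k^\pm=S_k\mathbf 1^\top+F_kG_k^\pm+E_k^\pm,$$

with three properties.

- The $T\times q$ matrix $F_k$ has rank $q$ and is independent of $\Xi$ given $\mathcal H$. The independence in C2 holds with $F_k$ adjoined to $\varepsilon_k$.
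- The matrices $G_k^\pm$ are functions of $\mathcal H$, and $g_k^\pm=\det(\mathbf 1,G_k^{\pm\top})$ satisfy $g_k^+g_k^->0$.
- Given $(\mathcal H,\Xi,F_k)$, the matrices $E_k^+$ and $E_k^-$ are independent, and all their minors have mean zero.

Throughout, $S$, $\varepsilon_k$ and $F_kG_k^\pm$ have finite moments of all orders.

For $q=0$, Condition C3 says only that two known voxels have conditionally independent noise. This holds for noise of finite spatial range in a sufficiently wide ROI. For $q\ge1$, the two lists may share $q$ unobserved noise series. Section 3 shows that the exponential kernel has $q=1$. Outside $\mathcal K$, the dependence within an ROI is unrestricted.

The target is $R(x)$. The model requires neither stationarity nor normality. It includes Gaussian signals with any participant-specific positive definite temporal covariance $LL^\top$. It also includes random connectivity. If $\Xi$ is Gaussian and $L$ has independent $\mathcal N(0,1/m)$ entries with $m\ge K+q$, then each participant has their own Wishart matrix $\Xi^\top\Xi/m$, whose mean is $R(X)$.

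### 2.2 Proposed Summary Statistic: Determinants of Cross-Products

Let $I$ and $J$ each be a list of $r$ distinct ROIs, with any common ROIs placed first and in the same order. We call $(I,J)$ *admissible* if $I\cap J\subseteq\mathcal K$. Its *weight* $w\in\{0,1,2\}^K$ counts how often each ROI occurs in the two lists.

Form a matrix $U$ by going through $I$, taking $Z_k^+$ for each common ROI and the regional average $\bar Z_k$ for each other ROI. Form $V$ from $J$ in the same way, using $Z_k^-$. Define

$$W_{I,J}=\det(U^\top V/T).\tag{2}$$

**Theorem 1.** *Assume C1–C3. For every admissible pair $(I,J)$ of size $r$ and weight $w$,*

$$\mathbb E(W_{I,J}\mid\mathcal H)=\kappa_w\det R_{I,J}(X),\tag{3}$$

*where $\kappa_w\ge0$ is a function of $\mathcal H$ that depends on $(I,J)$ only through $w$. With $c=|I\cap J|$, we have $\kappa_w>0$ if $T\ge r+qc$ and either $q=0$ or $c\le1$.*

All nuisance quantities enter (3) through one factor, shared by the minors of the same weight. Averaging over participants therefore preserves the ratios of those minors.

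### 2.3 Identification

Consider five ROIs, labelled $1,\dots,5$. The *pentad* of a symmetric $5\times5$ matrix $M$ is

$$P(M)=\frac1{10}\sum_{\pi}\operatorname{sgn}(\pi)\,M_{\pi_1\pi_2}M_{\pi_2\pi_3}M_{\pi_3\pi_4}M_{\pi_4\pi_5}M_{\pi_5\pi_1},$$

where the sum is over all permutations. It has twelve distinct terms, one for each cycle through the five ROIs. It vanishes under a two-factor model (Kelley, 1935) and is nonzero for almost every correlation matrix. Individual correlations may be zero: a ring of five ROIs with correlation $\rho$ between neighbors and zero otherwise has $P=\pm\rho^5$.

For each $a$, fix an even permutation $(a,b,c,d,e)$ and put

$$D_{0a}(M)=(\det M_{bc,de},\ \det M_{bd,ce}),\qquad D_{1a}(M)=(\det M_{abc,ade},\ \det M_{abd,ace}).$$

Let $W_{0a}$ and $W_{1a}$ be the corresponding pairs of statistics (2). Write $\mu_{I,J}$, $\mu_{0a}$ and $\mu_{1a}$ for their means given $X=x$. For $y,z\in\mathbb R^2$, write $[y,z]=y_1z_2-y_2z_1$.

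For each $a<b$, choose $c,d,e$ so that $(a,b,c,d,e)$ is even, and set

$$\tilde\rho_{ab}=\mu_{ac,bd}\,\mu_{ad,be}\,\mu_{ae,bc}-\mu_{ad,bc}\,\mu_{ae,bd}\,\mu_{ac,be}.\tag{4}$$

Let $\tilde R$ be the symmetric matrix with these entries and zero diagonal.

**Theorem 2 (Closed-form recovery).** *Assume C1–C3 and $T\ge q+3$. Let $a<b$ be split ROIs among the five. For almost every $x$ with $P\{R(x)\}\ne0$, the following expressions are well defined, and*

$$\rho_{ab}(x)=\operatorname{sgn}(h_a)\frac{\tilde\rho_{ab}}{\sqrt{h_ah_b}},\qquad h_k=-\frac{[D_{1k}(\tilde R),\mu_{1k}]}{[D_{0k}(\tilde R),\mu_{1k}]}\quad(k=a,b).\tag{5}$$

The three auxiliary ROIs need not be split. We next ask whether other statistics could succeed with fewer ROIs.

Fix a covariate value. Call $R$ and $R'$ *indistinguishable* if some distribution of the complete voxel-level data arises from the model under both. Call $\rho_{ab}$ *identified at $R$* if every $R'$ indistinguishable from $R$ has $\rho'_{ab}=\rho_{ab}$.

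**Theorem 3 (Exact characterization).** *Consider the model C1–C3 with $q=0$, and any $K$, $T$, $\mathcal K$ and $n_1,\dots,n_K$. Positive definite correlation matrices $R$ and $R'$ are indistinguishable if and only if there are constants $t_w>0$ such that*

$$\det R'_{I,J}=t_w\det R_{I,J}\tag{6}$$

*for every admissible pair of size at most $T$, where $w$ is the weight of the pair. When (6) holds, the noise can be chosen conditionally independent across all voxels of every ROI in $\mathcal K$.*

**Corollary 1 (Five regions and three time points).** *Let $q=0$. Suppose that no minor of $R$ and no pentad of five of its ROIs vanishes, as holds for almost every $R$. Then $\rho_{ab}$, $a\ne b$, is identified at $R$ if and only if*

$$K\ge5,\qquad T\ge3,\qquad a,b\in\mathcal K .$$

*Moreover, if $K=2$, any two correlations of the same sign are indistinguishable.*

The nuisance distributions in different covariate groups are unrelated. With two ROIs and a control correlation of $0.4$, one distribution of the data is therefore compatible with a patient correlation of $0.1$ and with one of $0.9$. Such a distribution exists for every scan length and every number of voxels. In this model, a pairwise analysis cannot in general distinguish under-connectivity from over-connectivity.

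The construction behind Theorem 3 uses non-Gaussian innovations. The failure of pairwise identification does not depend on them.

**Proposition 1.** *Let $K=2$ and $q=0$. Restrict the model so that $\Xi$ is Gaussian given $\mathcal H$ and the noise is conditionally independent across all voxels. For fixed $T,n_1,n_2$ and all but finitely many $\rho\in(-1,1)$, every $\rho'$ sufficiently close to $\rho$ is indistinguishable from $\rho$.*

### 2.4 Two-Step Estimation Framework

If $X$ takes finitely many values, we insert group means of the statistics into (4) and (5). Under the conditions of Theorem 2, the delta method shows that the result is root-$N$ consistent and asymptotically normal. No link function is needed.

To allow continuous covariates such as age, take five split ROIs and use the link of Zhao et al. for each pair:

$$\operatorname{logit}\frac{\rho_{ab}(x)+1}2=x^\top\beta_{ab},\qquad\text{that is,}\qquad\rho_{ab}(x)=\tanh(x^\top\beta_{ab}/2).\tag{7}$$

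Stack the coefficients in $\beta\in\mathbb R^{10p}$, and write $R_\beta(x)$ for the resulting matrix. Let $j$ range over the ten labels $0a$ and $1a$. With $D_j=D_j\{R_\beta(X)\}$, define

$$\Psi(\beta)=\sum_jv_j\,[W_j,D_j],\qquad v_j=\bigl([D_j,\partial D_j/\partial\beta_l]\bigr)_{l=1}^{10p}.\tag{8}$$

By Theorem 1, $\Psi$ has mean zero at the true coefficient $\beta_0$, conditionally on each participant's traits.

**Step 1: Pilot estimation.** In the first half of the sample, average each $W_j$ within covariate cubes of side $\ell_N$, where $\ell_N\to0$ and $N\ell_N^p\to\infty$. Apply (4) and (5) to obtain $\hat\rho_{ab}(x)$, truncated to $[-1,1]$ and set to zero where undefined. In the second half, let $\tilde\beta_{ab}$ minimize the convex function

$$\gamma\mapsto\sum_i\{2\log\cosh(X_i^\top\gamma/2)-\hat\rho_{ab}(X_i)X_i^\top\gamma\}.\tag{9}$$

Set it to zero if there is no minimizer.

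**Step 2: Estimation of covariate effects.** Let $\hat\beta$ be a root of $\sum_{i=1}^N\Psi_i(\beta)=0$ nearest to $\tilde\beta$, or $\tilde\beta$ itself if there is no root.

Step 1 serves only to select a root. Each participant contributes twenty determinants of order at most $q+3$, and no spatial or temporal covariance is estimated.

### 2.5 Asymptotic Properties

**Theorem 4.** *Assume C1–C3 and (7) for five split ROIs, with $T\ge q+3$ fixed. Suppose that $X$ is bounded, $\mathbb E(XX^\top)$ is nonsingular, and $P\{R(X)\}\ne0$ almost surely. Then $A=\mathbb E\{\partial\Psi(\beta_0)/\partial\beta^\top\}$ is symmetric and positive definite, and as $N\to\infty$,*

$$\sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,A^{-1}BA^{-1}),\qquad B=\mathbb E\{\Psi(\beta_0)\Psi(\beta_0)^\top\}.$$

*The sample versions of $A$ and $B$, evaluated at $\hat\beta$, are consistent.*

The dependence of the nuisance distribution on $X$ need not be smooth. Zero correlations and zero covariate effects are allowed.

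## 3 Application to Spatial Mixed Models

Matérn noise is correlated at every distance, so no two voxels have independent noise. It nevertheless satisfies C3 when its smoothness is a half-integer.

**Proposition 2.** *Assume C1. Suppose that, given $\mathcal H$, the noise arrays are independent of $\Xi$ and of each other, and $\varepsilon_k=u_k+e_k$. Let $u_k$ be a centered Gaussian field with*

$$\operatorname{Cov}\{u_k(s),u_k(s')\}=r_k(\|s-s'\|)\,\Upsilon_k,$$

*where $\Upsilon_k$ is a positive definite $T\times T$ matrix and $r_k$ is a Matérn correlation with smoothness $q-1/2$, $1\le q\le T$. Let the $e_k(s)$ be centered, independent across voxels and independent of $u_k$. The range, $\Upsilon_k$ and the law of $e_k$ may depend on $\mathcal H$ in any way that gives finite moments.*

*(a) Every ROI with $2q+2$ collinear voxels is split with order $q$.*

*(b) Assume in addition the conditions of Theorem 4. Take $q=1$, Gaussian innovations with $L=I_T$, $(\Upsilon_k)_{tt'}=\sigma_k^2\phi^{|t-t'|}$, range $\psi_k$, and $e_k(s)\sim\mathcal N(0,\tau_k^2I_T)$. Suppose the participant-specific parameters lie in a fixed compact subset of $\{\lambda_k,\sigma_k,\psi_k>0,\ \tau_k\ge0,\ |\phi|<1\}$. Then the covariance in Theorem 4 satisfies $\|A^{-1}BA^{-1}\|\le C/T$ for all $T\ge4$, with $C$ independent of $T$.*

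The model in part (b) is that of Zhao et al. (2025), with five ROIs and every nuisance parameter participant-specific. Four collinear voxels per ROI and four time points suffice. The asymptotic standard errors are $O\{(NT)^{-1/2}\}$, the same order as if the regional signals were observed without noise.

The centered Gaussian model of Liu et al. (2022) has smoothness $5/2$, so $q=3$. There, eight collinear voxels per ROI and six temporal coefficients suffice.

## 4 Discussion

Additional ROIs are usually included to learn about additional connections. In our model they are needed to learn about a single connection. Four ROIs supply one nuisance-free ratio for six correlations. Five split ROIs supply ten ratios for ten correlations, and (5) inverts this relation.

The positive results have limits. They exclude artifacts shared across ROIs and ROI-specific temporal filters, and the order $q$ must be known. The series should not be divided by their own sample standard deviations, because this does not preserve (3). The estimator can be imprecise when the pentad is small, and we do not claim that it is efficient. We report no simulations or data analysis, so its accuracy at realistic sample sizes remains to be assessed.

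The negative results concern a model in which the noise distribution is unknown and may depend on the signal. They do not say that a parametric Gaussian model for two ROIs is unidentified. They show that its identification rests on assumptions beyond C1–C3. If only the innovations are assumed Gaussian, Proposition 1 and Theorem 2 place the number of ROIs needed for generic identification between three and five. We leave its exact value open.

---

# Supporting Information

## A Proof of Theorem 1

Write $\wedge M$ for the exterior product of the columns of $M$, so that $\det(U^\top V)=\langle\wedge U,\wedge V\rangle$. Let $C=I\cap J$, $F=(F_k)_{k\in C}$ and $\mathcal G=(\mathcal H,\Xi,F)$.

**(A) Averaging over the noise.** Given $\mathcal G$, the blocks $Z_k^+$ and $Z_k^-$ for $k\in C$, and the averages $\bar Z_k$ for the other ROIs, are all independent. Each occurs exactly once in $(U,V)$. For $k\notin C$, we have $\mathbb E(\bar Z_k\mid\mathcal G)=S_k$.

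Expand $\wedge Z_k^\pm$ multilinearly. A term that contains columns of $E_k^\pm$ is a linear combination of minors of $E_k^\pm$ with $\mathcal G$-measurable coefficients, so its conditional mean is zero. The remaining term is $g_k^\pm\wedge(S_k,F_k)$. Moving the columns of $F$ to the front produces the same sign in $U$ and in $V$. Hence

$$\mathbb E(W_{I,J}\mid\mathcal G)=T^{-r-qc}\Bigl(\prod_{k\in C}g_k^+g_k^-\Bigr)\det(F^\top F)\det(S_I^\top\Pi S_J),$$

where $\Pi$ projects onto the orthogonal complement of the columns of $F$. Empty determinants equal one.

**(B) Averaging over the innovations.** Put $M=L^\top\Pi L$ and $\lambda^w=\prod_k\lambda_k^{w_k}$. The Cauchy–Binet formula gives

$$\det(S_I^\top\Pi S_J)=\lambda^w\sum_{|\alpha|=|\alpha'|=r}\det\Xi_{\alpha,I}\,\det M_{\alpha,\alpha'}\,\det\Xi_{\alpha',J}.$$

By C2 and C3, $F$ is independent of $\Xi$ given $\mathcal H$. Condition on $(\mathcal H,F)$. If $\alpha\ne\alpha'$, the summand is linear in some row of $\Xi$ and has mean zero. If $\alpha=\alpha'$, independence of the rows shows that $\det\Xi_{\alpha,I}\det\Xi_{\alpha,J}$ has mean

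$$\sum_{\pi,\pi'}\operatorname{sgn}(\pi)\operatorname{sgn}(\pi')\prod_{l=1}^rR_{I_{\pi(l)},J_{\pi'(l)}}=r!\det R_{I,J}.$$

Let $e_r(M)$ denote the sum of the principal minors of order $r$. Then (3) holds with

$$\kappa_w=\frac{r!\,\lambda^w}{T^{r+qc}}\Bigl(\prod_{k\in C}g_k^+g_k^-\Bigr)\mathbb E\{\det(F^\top F)\,e_r(L^\top\Pi L)\mid\mathcal H\}.\tag{A.1}$$

Under the stated positivity conditions, $F$ has full column rank, and $L^\top\Pi L$ is positive semidefinite with rank at least $\min(T,K+q)-qc\ge r$. Thus $\kappa_w>0$. ∎

## B Proof of Theorem 2

**(A) Two identities.** Let $M$ be symmetric, let $(a,b,c,d,e)$ be even, and write $\Delta_{I,J}=\det M_{I,J}$. We claim that

$$\Delta_{ac,bd}\Delta_{ad,be}\Delta_{ae,bc}-\Delta_{ad,bc}\Delta_{ae,bd}\Delta_{ac,be}=M_{ab}P(M),\tag{B.1}$$

$$[D_{1a}(M),D_{0a}(M)]=P(M).\tag{B.2}$$

Identity (B.2) is the known elimination formula for the pentad (Drton et al., 2007, Example 12). We verify both identities, including their signs.

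Put $x_j=M_{aj}$ and $y_j=M_{bj}$, so that $\Delta_{aj,bl}=M_{ab}M_{jl}-x_ly_j$. On the left of (B.1), the terms of degree zero and three in $M_{ab}$ cancel. What remains is

$$M_{ab}\sum(x_cy_d-x_dy_c)(M_{ab}M_{de}M_{ec}+M_{cd}x_ey_e),$$

summed over the three rotations of $(c,d,e)$. The displayed summand contains the even cycles $abdec$ and $acdbe$ with sign $+$, and the odd cycles $abced$ and $adcbe$ with sign $-$. The rotations give all twelve cycles, which proves (B.1).

For (B.2), put $p_1=M_{bc}M_{de}$, $p_2=M_{bd}M_{ce}$ and $p_3=M_{be}M_{cd}$. Put $s_1=M_{bc}x_dx_e+M_{de}x_bx_c$, and define $s_2$ and $s_3$ from the other two pairings in the same way. Then

$$D_{0a}=(p_2-p_3,\ p_1-p_3),\qquad D_{1a}=M_{aa}D_{0a}-(s_2-s_3,\ s_1-s_3).\tag{B.3}$$

The bracket equals $(s_1p_2-s_2p_1)+(s_2p_3-s_3p_2)+(s_3p_1-s_1p_3)$. This is a signed sum of the twelve cycles. It is alternating in $b,c,d,e$ and contains $abcde$ with sign $+$, so it equals $P(M)$.

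**(B) Inversion.** Since $P(R)\ne0$, identity (B.2) shows that every $D_{jk}(R)$ is nonzero. By Theorem 1, $\mu_{0k}=\bar\kappa_{0k}D_{0k}(R)$ for all five $k$, and $\mu_{1k}=\bar\kappa_{1k}D_{1k}(R)$ for $k=a,b$. The factors $\bar\kappa$ are the conditional means of $\kappa_w$ given $X=x$. They are positive, and they are finite because the statistics are integrable.

In each product in (4), the three factors omit the ROIs $c$, $d$ and $e$ once each. Thus (B.1) gives, for every pair of ROIs,

$$\tilde\rho_{ab}=\bar\kappa_{0c}\bar\kappa_{0d}\bar\kappa_{0e}\,\rho_{ab}P(R)=\omega\,\delta_a\delta_b\,\rho_{ab},$$

where $\delta_k=1/\bar\kappa_{0k}$ and $\omega=P(R)\prod_k\bar\kappa_{0k}\ne0$. So $\tilde R$ agrees off the diagonal with $M=(\omega\delta_k\delta_l\rho_{kl})$.

For $k=a,b$, equation (B.3) gives

$$D_{1k}(M)=D_{1k}(\tilde R)+\omega\delta_k^2D_{0k}(\tilde R).$$

The left side is a multiple of $D_{1k}(R)$, so its bracket with $\mu_{1k}$ is zero. By (B.2), $[D_{0k}(\tilde R),\mu_{1k}]$ is a nonzero multiple of $P(R)$. Therefore $h_k=\omega\delta_k^2$, and (5) follows. ∎

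## C Proof of Theorem 3

Suppose first that $R$ and $R'$ generate the same distribution. By Theorem 1, the vector of means $\mathbb E W_{I,J}$ of a given weight, with size at most $T$, is a positive multiple of the corresponding vector of minors of $R$. The same holds for $R'$. This gives (6).

For the converse, assume (6). Set $\nu_k=n_k$ for $k\in\mathcal K$ and $\nu_k=1$ otherwise. Let $\mathcal P$ be the finite-dimensional space of polynomials in $S\in\mathbb R^{T\times K}$ that have degree at most $\nu_k$ in column $k$, for every $k$. It is closed under differentiation.

An *elementary law for $R$* is the law of $L\Xi\Lambda$, where $L$ is a fixed matrix of rank $T$, $\Lambda$ is fixed, and the rows of $\Xi$ are independent and centered, with covariance $R$ and all moments finite.

**(A) It suffices to match moments.** Suppose that a finite mixture of elementary laws for $R$ and one for $R'$ give the same mean to every $f\in\mathcal P$. By Richter's (1957) theorem, the means of finitely many integrable functions can be matched by a finitely supported probability law. We may therefore take every row of $\Xi$ to be finitely supported. Let $\mathcal H$ record the mixture component.

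Choose a simplex in $\mathbb R^T$ that contains every possible column of $S$ under both mixtures. Given $(\mathcal H,\Xi)$, draw $\nu_k$ vertices for ROI $k$, all independently, with probabilities equal to the barycentric coordinates of $S_k$. For $k\in\mathcal K$, these vertices are the voxel series. For other $k$, copy the single vertex to all voxels.

Each vertex has conditional mean $S_k$, so C1–C3 hold. Barycentric coordinates are affine functions, so the probability of each data set is the mean of a polynomial in $\mathcal P$. The two distributions of the data therefore coincide.

**(B) Separation.** Call $f\in\mathcal P$ *separating* if $\mathbb Ef\ge0$ under every elementary law for $R$ and $\mathbb Ef\le0$ under every elementary law for $R'$. Call $f$ *null* if all these means are zero.

Two disjoint nonempty convex sets in finite dimension are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). If the mixtures in (A) did not exist, we could apply this to the convex hulls of the two sets of moment vectors. Since $\mathcal P$ contains the constants, we would obtain a separating polynomial that is not null.

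It remains to prove that every separating polynomial is null. We use induction on the total degree. The claim is clear for constants. Let $f$ be separating, and assume the claim for all smaller degrees.

**(C) Derivatives in rank-one directions.** Let $v=zb^\top$ with $z\in\mathbb R^T$ and $b\in\mathbb R^K$. We show that the directional derivative $\partial_v^jf$ is null for every $j\ge3$. Suppose not, and take the largest $j\ge3$ for which it is not null.

Let $S=L\Xi\Lambda$ be elementary for $R$, and choose $\omega>0$ with $\omega\Lambda R\Lambda\succeq bb^\top$. For large $y$, let $\zeta$ be $y$ times a centered Poisson variable with rate $y^{1/2-j}$. Its cumulants are $c_l=y^{l-j+1/2}$ for $l\ge2$. As $y\to\infty$, we have $c_l\to0$ for $l<j$ and $c_j\to\infty$.

Take $\zeta^*\sim\mathcal N(0,c_2)$ and $\eta\sim\mathcal N\{0,c_2(\omega\Lambda R\Lambda-bb^\top)\}$, with $S,\zeta,\zeta^*,\eta$ independent. Define

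$$S^\dagger=S+z(\eta+\zeta b)^\top,\qquad S^*=S+z(\eta+\zeta^*b)^\top.$$

Both are elementary for $R$. Each is obtained by appending the column $(c_2\omega)^{1/2}z$ to $L$ and an independent centered row with covariance $R$ to $\Xi$.

On polynomials, averaging over the shift $\zeta v$ is the operator $\exp(\sum_{l\ge2}c_l\partial_v^l/l!)$. Averaging over $\zeta^*v$ is $\exp(c_2\partial_v^2/2)$. Hence

$$0\le\mathbb Ef(S^\dagger)=\mathbb Ef(S^*)+\sum_{l\ge3}\alpha_l\,\mathbb E\,\partial_v^lf(S^*),$$

where $\alpha_l$ is the coefficient of $\theta^l$ in $\exp(\sum_{n\ge3}c_n\theta^n/n!)$.

The terms with $l>j$ vanish exactly, by the choice of $j$. Also $\alpha_l\to0$ for $l<j$, and $\alpha_j=c_j/j!+o(1)\to\infty$. The moments of $S^*$ converge to those of $S$. Dividing by $\alpha_j$ and taking the limit gives $\mathbb E\,\partial_v^jf(S)\ge0$.

The same argument gives the opposite inequality for $R'$. Thus $\partial_v^jf$ is separating and has smaller degree than $f$. By induction it is null, a contradiction.

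**(D) Reduction to Gaussian moments.** Write differential operators as polynomials in the $T\times K$ matrix $\nabla=(\partial/\partial S_{tk})$, so that $\partial_v=z^\top\nabla b$. Let $\mathcal A$ be the linear span of all nonempty products of operators $(z^\top\nabla b)^j$ with $j\ge3$. Null polynomials are separating, so step (C) can be iterated. It shows that $Hf$ is null for every $H\in\mathcal A$.

Fix a positive definite $T\times T$ matrix $Q$, let $\Sigma$ be $\Lambda R\Lambda$ or $\Lambda R'\Lambda$, and put

$$\Omega=\nabla^\top Q\nabla\Sigma,\qquad\Gamma=\tfrac12\operatorname{tr}\Omega.$$

The centered Gaussian law with $\operatorname{Cov}(S_{tk},S_{t'l})=Q_{tt'}\Sigma_{kl}$ is elementary, and it gives a polynomial $g$ the mean $(e^\Gamma g)(0)$. Apply this to $g=Hf$ with $Q$ replaced by $\theta Q$, $\theta>0$, and compare powers of $\theta$. We obtain

$$(\Gamma^rHf)(0)=0\qquad(H\in\mathcal A,\ r\ge0).\tag{C.1}$$

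Let $\mathcal J$ be the span of the operators $\Gamma^rH$. It is an ideal in the algebra generated by $1$, $\Gamma$ and $\mathcal A$.

Now take any elementary law with this $\Sigma$ and with $LL^\top=Q$. Its cumulant polynomial of order $j$, evaluated at $\nabla$, is a sum over the columns $z$ of $L$ of homogeneous polynomials of degree $j$ in $\nabla^\top z$. Every homogeneous polynomial of degree $j$ is a linear combination of $j$th powers of linear forms. So the cumulant polynomials of order $j\ge3$ belong to $\mathcal A$. The moment–cumulant formula and (C.1) give

$$\mathbb Ef(S)=\sum_{r\ge0}(\Gamma^rf)(0)/r!.\tag{C.2}$$

All sums here are finite because $f$ is a polynomial.

**(E) Reduction to minors.** Let $z\sim\mathcal N(0,Q)$ and $b\sim\mathcal N(0,\Sigma)$ be independent. The Gaussian integral gives the following identity of formal power series in $\theta$:

$$\det(I-\theta^2\Omega)^{-1/2}=\mathbb E\exp(\theta z^\top\nabla b)=1+\theta^2\Gamma+\sum_{j\ge3}\frac{\theta^j}{j!}\mathbb E(z^\top\nabla b)^j.$$

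Every coefficient in the last sum lies in $\mathcal A$. Therefore $\det(I-\theta^2\Omega)\equiv(1+\theta^2\Gamma)^{-2}$ modulo $\mathcal J$, coefficient by coefficient. This says that $e_r(\Omega)\equiv(r+1)\Gamma^r$.

Substitute this into (C.2) and expand $e_r(\Omega)$ by the Cauchy–Binet formula:

$$\mathbb Ef(S)=\sum_{r\ge0}\frac1{(r+1)!}\sum_{|I|=|J|=r}\det\Sigma_{I,J}\,\bigl\{\det(\nabla^\top Q\nabla)_{J,I}\,f\bigr\}(0).\tag{C.3}$$

Here $I$ and $J$ run over subsets of ROIs. Reordering them changes both sides of (6) by the same sign.

The operator in (C.3) is zero if $r>T$. It annihilates $f$ if $I\cap J$ contains some $k\notin\mathcal K$, because it then differentiates twice in column $k$. Thus only the pairs covered by (6), and the empty pair, contribute.

**(F) Conclusion.** Group the terms of (C.3) by weight, and set $t_0=1$. By (6), there are numbers $\varphi_w(Q)$ such that

$$\mathbb Ef=\sum_w\varphi_w(Q)\lambda^w\ \text{ under }R,\qquad\mathbb Ef=\sum_wt_w\varphi_w(Q)\lambda^w\ \text{ under }R'.$$

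Suppose that some $\varphi_w(Q)$ is nonzero. Take $\lambda_k=y^{3^k}$ and let $y\to\infty$. Distinct weights give distinct powers of $y$, so the two sums eventually have the same strict sign. This contradicts the assumption that $f$ is separating. Hence every $\varphi_w(Q)$ vanishes, $f$ is null, and the induction is complete. ∎

## D Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Suppose that $K\ge5$, $T\ge3$ and $a,b\in\mathcal K$. Choose five ROIs that include $a$ and $b$, and let $R'$ be indistinguishable from $R$. By (6) and (B.2), the pentad of $R'$ on these ROIs is nonzero. Theorem 2 then expresses $\rho_{ab}$ and $\rho'_{ab}$ as the same function of the common distribution.

Conversely, suppose that $K\le4$, or $T\le2$, or, without loss of generality, $a\notin\mathcal K$. Obtain $R'$ by multiplying the off-diagonal entries in row and column $a$ by a constant $y\ne1$ close to one. Then $R'$ is positive definite and $\rho'_{ab}\ne\rho_{ab}$. Minors with $w_a\le1$ are multiplied by $y^{w_a}$.

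If $a\notin\mathcal K$, no admissible pair has $w_a=2$. If $K\le4$ or $T\le2$, a pair in (6) with $w_a=2$ has $|I\setminus J|\le1$. Its weight then determines the minor up to ordering and transposition. This minor is nonzero, so it keeps its sign for $y$ near one. In every case (6) holds, and $\rho_{ab}$ is not identified.

For $K=2$, the minors are $1$, $\rho_{12}$ and $1-\rho_{12}^2$, and they have distinct weights. So (6) says only that the two correlations have the same sign. ∎

**Proposition 1.** Use $\mathcal P$ with $\nu_k=n_k$. The moment vector $M(Q,\lambda,\rho)$ of a Gaussian elementary law lies in

$$\bigoplus_{j\le n_1,\ l\le n_2}\operatorname{Sym}^j\mathbb R^T\otimes\operatorname{Sym}^l\mathbb R^T.$$

Let $\mathcal V(\rho)$ be its linear span as $(Q,\lambda)$ varies. This is the span of the orbit of $M(I,\mathbf 1,\rho)$ under $GL_T$ and positive rescalings of the two columns.

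The rescalings separate the summands. By Pieri's rule, each summand is a direct sum of pairwise inequivalent irreducible representations of $GL_T$ (Fulton and Harris, 1991, Section 6.1). Hence $\mathcal V(\rho)$ is the sum of the irreducible components onto which $M(I,\mathbf 1,\rho)$ has nonzero projection. These projections are polynomials in $\rho$. So $\mathcal V(\rho)$ equals a fixed space $\mathcal V$ for all but finitely many $\rho$.

For such a $\rho$, choose $(Q_l,\lambda_l)$ so that the vectors $M(Q_l,\lambda_l,\rho)$ form a basis of $\mathcal V$. By continuity, their average is a positive combination of the vectors $M(Q_l,\lambda_l,\rho')$ when $\rho'$ is near $\rho$. The coefficients sum to one, since all zeroth moments equal one. We thus have finite Gaussian mixtures $\pi$ for $\rho$ and $\pi'$ for $\rho'$ that agree on $\mathcal P$.

To apply the simplex construction of Section C(A), we divide these laws into bounded pieces. For $y>1$ and $j\ge1$, let $O_j=\{y+j-1<\|S\|\le y+j\}$. Let $f_j\in\mathcal P$ be the unique polynomial with

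$$\int_{\|S\|\le1}f f_j\,dS=\int_{O_j}f\,d(\pi-\pi')\qquad\text{for all }f\in\mathcal P.$$

The Gaussian tails imply that $\sum_j\sup_{\|S\|\le1}|f_j|\to0$ as $y\to\infty$. Fix $y$ so that this sum is smaller than both mixture densities throughout the unit ball.

For $j\ge1$, let $\pi_j$ be the restriction of $\pi$ to $O_j$, plus the measure with density $\max(-f_j,0)$ on the unit ball. Define $\pi'_j$ from $\pi'$ and $\max(f_j,0)$ in the same way. Let $\pi_0=\pi-\sum_{j\ge1}\pi_j$, and define $\pi_0'$ likewise. For every $j\ge0$, the measures $\pi_j$ and $\pi'_j$ are nonnegative, are supported in $\{\|S\|\le y+j\}$, and agree on $\mathcal P$.

Add an independent uniform variable to $\mathcal H$. Use it to select $j$ with probability $(d\pi_j/d\pi)(S)$ under $\rho$, and $(d\pi'_j/d\pi')(S)$ under $\rho'$. Then apply the construction with a common simplex of diameter $O(y+j)$ containing that ball. The two distributions of the data agree piece by piece. All noise moments are finite, because the masses of the pieces decay faster than any power of $j$. ∎

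## E Proof of Theorem 4

**(A) The inversion map.** Each factor in (4) is, up to sign, an entry of some $\mu_{0k}$ or the difference of its two entries. So (4) and (5) define a map $\Phi$ from ten vectors in $\mathbb R^2$ to symmetric matrices with unit diagonal. The algebra in Section B shows that

$$\Phi\bigl[\{c_jD_j(R)\}_j\bigr]=R\qquad\text{whenever all }c_j>0\text{ and }P(R)\ne0.\tag{E.1}$$

The map is smooth near each such point, because its denominators and the $h_k$ are nonzero there.

**(B) The Jacobian.** By Theorem 1, $\mathbb E(W_j\mid X)=\bar\kappa_j(X)D_j$ at $\beta_0$, with $\bar\kappa_j>0$. The terms that differentiate $v_j$ in (8) therefore have mean zero, and

$$A=\sum_j\mathbb E\{\bar\kappa_j(X)v_jv_j^\top\}.\tag{E.2}$$

Suppose that $\delta^\top A\delta=0$. Use a dot for the derivative in the direction $\delta$. Almost surely, $[D_j,\dot D_j]=0$ for every $j$. Since $D_j\ne0$ by (B.2), we have $\dot D_j=\theta_jD_j$ for some scalars $\theta_j$.

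The curves $t\mapsto e^{-t\theta_j}D_j\{R_{\beta_0+t\delta}(X)\}$ have zero derivative at $t=0$. By (E.1), $\Phi$ maps them to $R_{\beta_0+t\delta}(X)$ for small $t$. The chain rule gives $\dot R(X)=0$. By (7), $X^\top\delta_{ab}=0$ almost surely for every pair, so $\delta=0$. Thus $A$ is positive definite.

**(C) Consistency of the pilot.** Partitioning regression with cubes of side $\ell_N\to0$ and $N\ell_N^p\to\infty$ is consistent in mean square for every square-integrable response (Györfi et al., 2002, Theorem 4.2). By the continuity of $\Phi$ and the truncation, $\mathbb E|\hat\rho_{ab}(X)-\rho_{ab}(X)|\to0$ for $X$ independent of the first half of the sample.

The criterion (9), divided by its number of terms, therefore converges pointwise in probability to

$$\mathbb E\{2\log\cosh(X^\top\gamma/2)-\rho_{ab}(X)X^\top\gamma\}.$$

This function is strictly convex and is minimized at the true $\beta_{ab}$. For convex criteria, pointwise convergence to a limit with a unique minimizer implies that minimizers exist with probability tending to one and are consistent (Newey and McFadden, 1994, Theorem 2.7). Hence $\tilde\beta\to\beta_0$ in probability.

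**(D) Asymptotic normality.** Near $\beta_0$, the function $\Psi$ and its first two derivatives are bounded by a constant times $\sum_j\|W_j\|$, which has all moments. The sample mean $\bar\Psi$ and its Jacobian therefore converge uniformly there, and $\bar\Psi(\beta_0)=O_p(N^{-1/2})$.

On each sufficiently small closed ball around $\beta_0$, the map $\beta\mapsto\beta-A^{-1}\bar\Psi(\beta)$ is then a contraction of the ball into itself, with probability tending to one. So there is a consistent sequence of roots. Since $\tilde\beta$ is consistent, so is the root nearest to it. A Taylor expansion gives

$$\sqrt N(\hat\beta-\beta_0)=-A^{-1}N^{-1/2}\sum_{i=1}^N\Psi_i(\beta_0)+o_p(1).$$

The central limit theorem gives the stated limit. The same bounds and the uniform law of large numbers give consistency of the sample versions of $A$ and $B$. ∎

## F Proof of Proposition 2

**(a)** Condition on $\mathcal H$ and omit $k$. Put a coordinate $z$ on the line through the voxels, with $q+1$ of them on each side of the origin. On this line, $u$ is $\Upsilon^{1/2}$ times a vector of independent scalar Matérn processes. Each has spectral density proportional to $(\psi^{-2}+\omega^2)^{-q}$, where $\psi$ is the range.

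Such a process is the stationary solution of $(d/dz+1/\psi)^qu=\text{white noise}$, and the vector of its derivatives of orders $0,\dots,q-1$ is Markov (Rasmussen and Williams, 2006, Appendix B). Let $F=\{u(0),\dots,u^{(q-1)}(0)\}$. This $T\times q$ matrix is nondegenerate Gaussian, so it has rank $q$ almost surely.

Given $F$, the fields on the two half-lines are independent. For $z>0$,

$$\mathbb E\{u(z)\mid F\}=Fg(z),\qquad\mathbb E\{u(-z)\mid F\}=F\operatorname{diag}(1,-1,1,\dots)\,g(z).$$

The entries of $g$ are the fundamental solutions of $(d/dz+1/\psi)^qg=0$, and the second formula follows by reflection. These conditional means define $G^\pm$.

A nonzero linear combination of $1$ and the entries of $g$ has the form $c+\pi(z)e^{-z/\psi}$, with $\pi$ a polynomial of degree less than $q$. By Rolle's theorem it has at most $q$ zeros. Hence the determinant with rows $\{1,g(z_l)^\top\}$ is nonzero for all $0<z_0<\dots<z_q$. For each $\psi$, its sign is constant on this connected set.

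Order both lists by distance from the origin. Then $g^+g^-$ has sign $(-1)^{q(q-1)/2}$, whatever the value of $\psi$. Exchanging two voxels in one list, if necessary, makes it positive.

Finally, each $E^\pm$ is a Gaussian residual with separable covariance, plus the errors $e(s)$. The two matrices are independent of each other and of $(F,\Xi)$. Each can be written as a matrix with independent centered columns, multiplied on the right by a fixed matrix. By the Cauchy–Binet formula, all its minors have mean zero. This proves C3.

**(b)** Here $L=I_T$ and $\mathbb E(\|F_a\|^2\mid\mathcal H)=T\sigma_a^2$. With $w$ denoting the relevant weight, (A.1) becomes

$$\kappa_{0a}=\lambda^w\frac{T-1}T,\qquad\kappa_{1a}=\lambda^wg_a^+g_a^-\sigma_a^2\frac{(T-1)(T-2)(T-3)}{T^3}.$$

These factors are bounded away from zero on the compact parameter set, uniformly in $T\ge4$. The $v_j$ do not depend on $T$. By (E.2), $\|A^{-1}\|$ is therefore bounded uniformly in $T$.

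Given $\mathcal H$, the data are Gaussian and their covariance has uniformly bounded operator norm. Each entry of $U^\top V/T$ is thus a Gaussian quadratic form with bounded mean and with central moments of order $2l$ equal to $O(T^{-l})$. The $W_j$ are fixed polynomials in these entries, so $\operatorname{Var}(W_j\mid\mathcal H)=O(1/T)$.

The function $\Psi(\beta_0)$ is linear in the $W_j$ with bounded coefficients, and its mean given $\mathcal H$ is zero. Hence $\|B\|=O(1/T)$, which proves the bound. ∎
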